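\documentclass[pra,aps]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Limits of graph reduction heuristics with a small buffer on random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graph reduction heuristics build a vertex cover by repeatedly inspecting, covering and deleting a small environment of a vertex. We ask how well this can be done on random graphs with $N$ vertices and fixed average degree $c_0$ if the environments are arbitrary. We consider algorithms that learn the degree of a vertex only by reading its neighbour list, and that keep $o(N)$ read vertices undecided. Vertices may be chosen by label or as ends of random edges, so the class contains Weigt's solvable heuristics of fixed depth and linear selection weights. We prove that asymptotically minimum covers can be found in this class if and only if $c_0\le 2\ln2$. Just above this point, the necessary and sufficient number of undecided vertices is of order $(c_0-2\ln2)^2N$. For algorithms that choose vertices by label only, we express the best cover size at every $c_0$ through a variational problem on a branching tree. For large $c_0$ it lies below the simple greedy value by $(K+o(1))N/c_0$, with a finite constant $K$. For the same algorithms, the corresponding matching problem is solved in closed form.
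\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Large instances of hard optimization problems are usually attacked by heuristics which fix a few variables at a time and never revise them. On random instances such a heuristic can often be analysed exactly, because the unsolved part of the instance stays in a simple random ensemble. It is then natural to ask which heuristic is the best one of this kind. For random 3-satisfiability, Achlioptas and Sorkin \cite{AcSo} answered this question for certain myopic rules.

Here we study it for vertex covers of random graphs of average degree $c_0$. Weigt \cite{We} introduced heuristics which select a vertex of degree $d$ with weight $w_d$, cover the ball of radius $k$ around it, and delete this ball. He found that the degree distribution stays Poissonian when $w_d$ is constant or linear in $d$. For constant weights and every odd $k$, his analysis gives the relative cover size
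\begin{equation}\label{eq:gaz}
x_G(c_0)=1-\frac{\ln(1+c_0)}{c_0}
\end{equation}
of Gazmuri's greedy algorithm \cite{Ga}. This is not optimal even for small $c_0$. In contrast, leaf removal \cite{KaSi,BaGo} is asymptotically optimal up to $c_0=e$, but it looks at the degrees of all vertices.

We determine how much of this difference can be recovered by better environments. Balls are replaced by sets of any shape, grown adaptively and treated with unlimited computing power. The restriction is that only $o(N)$ inspected vertices may be waiting for a decision. It turns out that the optimum can then be reached precisely up to
\begin{equation}
c_*=2\ln2=1.386\ldots,
\end{equation}
which lies strictly between the percolation threshold $1$ and the leaf-removal threshold $e$. The mechanism is simple. A small environment is essentially a tree, and at least half the vertices of a tree can be left uncovered. Deleting a typical vertex of the random graph, however, lowers the independence number on average by an amount $a(c_0)$ which falls below $1/2$ at $c_*$. Beyond this point an algorithm must cover its environments wastefully, and we show that a positive fraction of the waste cannot be recovered later.

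The closest earlier lower bounds concern large degrees. There the independence ratio is $(2+o(1))\ln c_0/c_0$ \cite{Fr}, whereas local algorithms \cite{GaSu,RaVi} and online algorithms with a limited look-ahead budget \cite{GKW} reach at most $(1+o(1))\ln c_0/c_0$. These models differ from ours; in particular, decisions cannot be postponed in \cite{GKW}. These bounds give the leading order only and locate no threshold at finite degree. In our class we obtain the exact threshold. When vertices are chosen by label, we also obtain the form of the two terms following $\ln c_0/c_0$.

Section \ref{sec:model} defines the algorithms and states the results. Section \ref{sec:dyn} treats the reduction dynamics and the size of the constructed covers. The optimal algorithm below $c_*$ is built in section \ref{sec:dfs}, and the lower bound above $c_*$ is proved in section \ref{sec:lower}. Sections \ref{sec:large} and \ref{sec:match} deal with large degrees and with matchings. The last section lists what remains open.

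\section{Model and algorithms}\label{sec:model}

\subsection{Vertex covers of random graphs}

Let $G$ have $N$ vertices, each pair being joined independently with probability $p=c_0/N$. The value $c_0>0$ is fixed as $N\to\infty$, and ``w.h.p.'' means with probability tending to one. A vertex cover is a set of \emph{covered} vertices meeting every edge. The \emph{uncovered} vertices form an independent set, so the minimum cover size is $N-\alpha(G)$, with $\alpha$ the independence number.

Let $W=W(c)$ solve $We^W=c$, and put
\begin{equation}\label{eq:a}
a(c)=e^{-W},\qquad \Phi(c)=\int_0^c a(s)\,ds=W+\tfrac12W^2 .
\end{equation}
Then $a=e^{-ca}$, $-1\le a'<0$, $W(c_*)=\ln2$ and $a(c_*)=1/2$. We use one known result \cite{KaSi,BaGo,GNS}. If $c\le e$ and $H$ is a uniformly random graph with $n$ vertices and $(c+o(1))n/2$ edges, then
\begin{equation}\label{eq:KS}
\alpha(H)/n\to\Phi(c)/c\qquad\mbox{in probability.}
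\end{equation}
The right-hand side decreases with $c$, and equals $\frac12+\frac14\ln2<0.7$ at $c_*$.

\subsection{Algorithms with a buffer}

At any moment a vertex is \emph{fresh}, \emph{open} or \emph{decided}. Initially all vertices are fresh. An algorithm makes the following moves until all are decided:
\begin{itemize}
\item \emph{Read} a fresh vertex. Its neighbour list is revealed and it becomes open.
\item \emph{Cover} an open vertex.
\item \emph{Uncover} an open vertex whose neighbours are all covered.
\end{itemize}
Decisions are final. Moves may depend on random bits and on everything revealed so far. Neither time nor memory is limited. The \emph{buffer} $b$ is the largest number of simultaneously open vertices during the run, and $X$ is the size of the final cover.

A \emph{plain} algorithm names the vertex to be read by its label. It may, for instance, take a random fresh vertex or a neighbour of a vertex read earlier. A general algorithm is also told the number of edges of $G$, and it may ask for a \emph{sampled read}. The vertex read is then a random end of a uniformly random edge between fresh vertices.

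Weigt's heuristic of fixed depth $k$ reads a ball and then decides it, so $\E b=o(N)$. With constant weights it is plain. Linear weights are mixtures of uniform and sampled reads. Non-linear weights, including those of leaf removal, use the degrees of unread vertices, and our lower bounds do not apply to them.

\subsection{Environments on a tree}

Let $\mathcal T$ be a Galton--Watson tree with Poisson$(c)$ offspring, and let $D_v$ be the number of children of $v$. A \emph{rule} first reads the root, and then repeatedly reads a child of an already read vertex, or stops. Reading $v$ reveals $D_v$. A rule may be randomized, and its number of reads is bounded by some constant.

Let $T$ be the set of read vertices. A vertex of $T$ is \emph{interior} if all its children lie in $T$. Let $\iota(T)$ be the largest size of an independent set of interior vertices, and define
\begin{equation}\label{eq:rho}
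\rho(c)=\sup_{\rm rules}\frac{\E\,\iota(T)}{\E|T|},\qquad
x_*(c_0)=1-\frac1{c_0}\int_0^{c_0}\rho(c)\,dc .
\end{equation}

\subsection{Results}

\begin{theorem}\label{thm:main}
(a) For every $c_0$ there is a plain algorithm which always outputs a minimum vertex cover and satisfies
\[
\E b\le\left[\frac{16e^{8c_0}}{c_0}\,\max(c_0-c_*,0)^2+o(1)\right]N .
\]
(b) For every $c_0>c_*$ there are $\kappa,\gamma>0$ such that, for large $N$, every algorithm (plain or not) with $\E b\le\kappa N$ satisfies
\[
\E X\ge \E[N-\alpha(G)]+\gamma N .
\]
For $c_*<c_0\le2$ one can take $\kappa=\kappa_0(c_0-c_*)^2$ with an absolute constant $\kappa_0>0$.
\end{theorem}

Thus the relative buffer needed for asymptotic optimality vanishes up to $c_*$ and grows quadratically just beyond it.

\begin{theorem}\label{thm:rho}
(a) Every plain algorithm with $\E b=o(N)$ has $\E X\ge(x_*(c_0)-o(1))N$. For every $\varepsilon>0$, some plain algorithm with a buffer bounded independently of $N$ has $\E X\le(x_*(c_0)+\varepsilon+o(1))N$.

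(b) For all $c$ we have $1/(1+c)\le\rho(c)\le a(c)$. For $c\le c_*$ we have $\rho(c)=a(c)$.

(c) As $c\to\infty$, $1/\rho(c)=c-(1+o(1))\sqrt{c\ln c}$. Consequently there is a constant $0<K<\infty$ such that, as $c_0\to\infty$,
\begin{equation}\label{eq:asym}
x_*(c_0)=x_G(c_0)-\frac{K}{c_0}+(2+o(1))\frac{\sqrt{\ln c_0}}{c_0^{3/2}} .
\end{equation}
\end{theorem}

For matchings, the decisions are instead to match two adjacent open vertices or to leave an open vertex unmatched.

\begin{theorem}\label{thm:match}
Let $c_0\ge c_*$. Every plain matching algorithm with $\E b=o(N)$ leaves on average at least $((\ln2)^2/c_0-o(1))N$ vertices unmatched. This value is approached arbitrarily closely with bounded buffers.
\end{theorem}

\section{Dynamics of the graph reduction}\label{sec:dyn}

\subsection{The remaining graph}

Time $t$ is the moment just after the $t$th read. Let $H_t$ be the graph induced on the fresh vertices. It has $n(t)=N-t$ vertices, $m(t)$ edges and average degree $c(t)=2m(t)/n(t)$. Let $\mathcal F_t$ contain the history up to time $t$, the algorithm's random bits and the number of edges of $G$. Write $d_v$ for the number of fresh neighbours of $v$ at the moment it is read.

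\begin{lemma}\label{lem:unif}
For every algorithm the following holds.

(i) Given $\mathcal F_t$, the graph $H_t$ is uniform among the graphs with $m(t)$ edges on the fresh vertices.

(ii) If $v$ is read next, then $\E[d_v|\mathcal F_t]\ge c(t)$ and $\E[d_v^2|\mathcal F_t]\le(c(t)+2)^2$. Given also $v$ and $d_v$, the fresh neighbours of $v$ form a uniform set of that size.

(iii) For fixed $\varepsilon>0$, w.h.p.\ $c(t)/n(t)\le c(s)/n(s)+o(1/N)$ for all $s\le t\le(1-\varepsilon)N$.
\end{lemma}

\emph{Proof.} A sampled read returns $v$ with probability $d_v/2m(t)$. The probability of a history therefore depends on $G$ only through its number of edges and the edges at read vertices. This gives (i).

For an ordinary read, $d_v$ is hypergeometric with mean $c(t)$. For a sampled read this law is size-biased, and $d_v-1$ is hypergeometric with mean at most $c(t)$. The variance of a hypergeometric variable is at most its mean. Together with symmetry, this gives (ii).

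By (ii), the density $m(t)/\binom{n(t)}2=c(t)/(n(t)-1)$ is a supermartingale. W.h.p.\ $m(0)\le c_0N$, and then its increments up to time $(1-\varepsilon)N$ have conditional variance $O(N^{-4})$. By Doob's inequality its martingale part stays w.h.p.\ within $N^{-4/3}$ of zero. This gives (iii). \hfill$\Box$

For a plain algorithm we do not condition on the number of edges. Given the history, the pairs of fresh vertices are then still joined independently with probability $p$. A search with a bounded number of reads, started at a fresh vertex, thus agrees with the same search on $\mathcal T$ with $c=n(t)p$, up to a total variation error $o(1)$ which is uniform in $t$. We call this the \emph{tree approximation}.

\subsection{Properties of rules}\label{sec:rules}

Whether a rule reads $v$ does not depend on the subtree $\mathcal T_v$ rooted at $v$. Hence, for every non-negative function $f$,
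\begin{equation}\label{eq:wald}
\E\sum_{v\in T}f(\mathcal T_v)=\E|T|\;\E f(\mathcal T).
\end{equation}

We next use the recursion behind (\ref{eq:KS}). For a rule with at most $\ell$ reads, give the vertices of generation $\ell$ independent values $h_v\in\{0,1\}$ of mean $a=a(c)$. In earlier generations, set $h_v=1$ if no child of $v$ has value $1$, and $h_v=0$ otherwise. Since $a=e^{-ca}$, every $h_v$ has mean $a$, and the same independence gives
\begin{equation}\label{eq:cons}
\E\sum_{v\in T}h_v=a\,\E|T| .
\end{equation}
Let $I$ be an independent set of interior vertices. Map $v\in I$ to itself if $h_v=1$, and otherwise to a child of value $1$. This is an injection into $\{v\in T:h_v=1\}$. Thus $\rho(c)\le a(c)$.

For a lower bound, read the root, and read all its children if there are at most $\theta$ of them. With $q=\Prob(D\le\theta)$ we have $\E\iota(T)\ge q$ and $\E|T|=1+\E[D;D\le\theta]$. Therefore
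\begin{equation}\label{eq:star}
\frac1{\rho(c)}\le\frac{1+\E[D;D\le\theta]}{q}\le\theta+\frac1q .
\end{equation}
Letting $\theta\to\infty$ in the first inequality gives $\rho(c)\ge1/(1+c)$.

Finally, a rule for $c$ can be used at $c'>c$ by ignoring each child with probability $1-c/c'$. A read vertex has an ignored child with probability at most $c'-c$, so
\begin{equation}\label{eq:lip}
\rho(c')\ge\rho(c)-(c'-c).
\end{equation}
Hence $\rho(c)+c$ is non-decreasing, and $\rho$ is Riemann integrable.

\subsection{The size of the constructed vertex covers}\label{sec:size}

We prove Theorem \ref{thm:rho}(a). Take a plain algorithm and split its reads into blocks of $L=\lceil\varepsilon N\rceil$. Constants in this subsection may depend on $c_0$.

Consider a block which starts with $n$ fresh vertices. Call a fresh vertex \emph{untouched} if it has no neighbour read so far in this block. We arrange the block into a forest. A vertex which is untouched when read becomes a root, and the children of any read vertex are its untouched neighbours. Given the past, their number is binomial with parameters $u$ and $p$, where $u$ counts the other untouched vertices and $\E(n-u)\le(1+c_0)L$.

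This binomial law is dominated by the Poisson law of mean $\tilde c=-n\ln(1-p)=np+o(1)$. We add dummy children, which are never read, so that every offspring number is Poisson$(\tilde c)$ and independent of the past. The expected number of dummies in the block is $O(\varepsilon L)$.

The padded forest can be generated by first drawing independent Galton--Watson trees, and then drawing everything else from its conditional law with auxiliary random bits. Fix these bits and all trees but one. Whether the remaining tree is entered does not depend on it, and if it is entered, it is explored by a rule. Summing over the trees, the expected total of $\iota$ is at most $\rho(\tilde c)L$.

The vertices of the block which are uncovered by its end form an independent set, and they are interior unless they have a dummy child. At most $b$ further vertices of the block are uncovered later. The block thus contributes on average at most $(\rho(\tilde c)+O(\varepsilon))L+\E b$ uncovered vertices. The sum over blocks is a Riemann sum for (\ref{eq:rho}). Letting $N\to\infty$ and then $\varepsilon\to0$ gives the lower bound on $\E X$.

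Conversely, for each $j$ choose a rule which is within $\varepsilon$ of the supremum at $c=j\varepsilon$. While $n(t)p\in[j\varepsilon,(j+1)\varepsilon)$, apply this rule repeatedly from fresh roots, ignoring edges as in (\ref{eq:lip}). After each application, take a largest independent set among the open vertices without fresh neighbours. Cover the other open vertices and uncover this set. The buffer is bounded. By the tree approximation, the expected number of vertices uncovered in an application is at least $\rho(j\varepsilon)-2\varepsilon-o(1)$ times its expected number of reads. Summation gives the same integral up to $O(\varepsilon)$. \hfill$\Box$

\section{Depth-first leaf removal}\label{sec:dfs}

\subsection{The search on the tree}

Leaves can be found without a list of degrees by the following procedure. It is the usual left-to-right evaluation of a game tree \cite{KnMo,KaZh}.
\begin{tabbing}
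xxx\=xxx\=xxx\=\kill
{\bf procedure} probe($v$)\\
\> read $v$;\\
\> {\bf for} each child $u$ of $v$, in order\\
\>\> {\bf if} probe($u$) $=1$ {\bf then return} $0$;\\
\> {\bf return} $1$;
\end{tabbing}
Let $T$ be the set read by probe(root). Let $T_\ell$ be the set read if the search is \emph{aborted} when it asks for read number $\ell+1$.

A vertex which returns $0$ has exactly one child which returned $1$, called its \emph{partner}. Every non-root vertex which returns $1$ is the partner of its parent. In an aborted search, the vertices which have not returned form a path. In all cases,
\begin{equation}\label{eq:pair}
T_\ell\mbox{ has a matching which misses at most one vertex.}
\end{equation}

\begin{lemma}\label{lem:size}
For $c<c_*$ the root returns $1$ with probability $a$, and $\E|T|=a/(2a-1)$. For $c\ge c_*$ we have $\E|T|=\infty$.
\end{lemma}

\emph{Proof.} The vertices of $T_\ell$ with $h_v=1$ are independent. By (\ref{eq:pair}) there are at most $(|T_\ell|+1)/2$ of them, so (\ref{eq:cons}) gives $(2a-1)\E|T_\ell|\le1$. Hence $\E|T|<\infty$ if $a>1/2$.

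Now suppose $\E|T|<\infty$, so that $\ell\,\Prob(|T|>\ell)\to0$. By induction, every returned value equals $h_v$. The value $r$ returned by the root therefore has mean $a$. A completed search contains exactly $(|T|+r)/2$ vertices of value $1$. Letting $\ell\to\infty$ in (\ref{eq:cons}) gives $(2a-1)\E|T|=a$. In particular, $a>1/2$. \hfill$\Box$

In a completed search the vertices of value $1$ are interior. For $c<c_*$, equation (\ref{eq:cons}) thus gives
\[
\E\iota(T_\ell)\ge a\,\E|T_\ell|-\ell\,\Prob(|T|>\ell),
\]
and hence $\rho(c)=a(c)$. By (\ref{eq:lip}) this extends to $c_*$. Theorem \ref{thm:rho}(b) is proved.

Two more estimates are needed. First, for $c'<c_*$,
\begin{equation}\label{eq:omega}
\omega_\ell:=\sup_{c\le c'}\ell\,\Prob(|T|>\ell)\to0\qquad(\ell\to\infty).
\end{equation}
Indeed, the continuous functions $\E|T_\ell|$ of $c$ increase to $a/(2a-1)$. By Dini's theorem they do so uniformly on $[0,c']$, and $\ell\,\Prob(|T|>\ell)\le2(\E|T|-\E|T_{\lfloor\ell/2\rfloor}|)$.

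Second, for a vertex $v$ returning $1$, define its \emph{certificate} $\Gamma(v)$ recursively. It consists of $v$ and of the certificates of the partners of all children of $v$. Let $c<c_*$. Given that $v$ returns $1$, it has a Poisson number of children with mean $c(1-a)=c-W(c)<\ln2$. The subtrees at their partners are independent copies of $\mathcal T$ conditioned to return $1$. The certificate therefore has mean size at most $1/(1-\ln2)<4$. Put $M=2\sum_v|\Gamma(v)|$ for a completed search, the sum being over the vertices returning $1$, and $M=0$ for an aborted one. By (\ref{eq:wald}),
\begin{equation}\label{eq:M}
\E M\le8\,\E|T_\ell|\qquad(c<c_*).
\end{equation}
The constant does not diverge at $c_*$, although the size of the search does.

\subsection{An exact algorithm with a small buffer}

We prove Theorem \ref{thm:main}(a). Fix $\ell$ and a positive $c'\le c_0$ with $c'<c_*$. Put $\Delta=c_0-c'$ and $\tau=\Delta/c_0$. Mark every edge independently with probability $c'/c_0$.

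The algorithm runs probe repeatedly from the fresh vertex of smallest label, aborting after $\ell$ reads. A search is \emph{early} if it starts before $\tau N$ vertices have been read, and \emph{late} otherwise. Early searches may use marked edges only, while late searches may use all edges. The effective average degree is thus always at most $c'$. To find its children, a vertex goes through the labels in increasing order. For each vertex which is still fresh, it asks whether the two are joined by a usable edge.

After an aborted search, all its vertices stay open. After a completed search, call a vertex $u$ which returned $1$ \emph{faulty} if an edge outside the search tree joins it to an undecided vertex. Then go through the vertices $v$ which returned $1$, in the order of their return. If $\Gamma(v)$ contains no faulty vertex, cover the parent of $v$ (if there is one) and uncover $v$. All other vertices stay open. When no fresh vertex is left, the graph on the open vertices is covered optimally.

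By induction, the children of $v$ are already covered when $v$ is treated, because the certificates of their partners lie in $\Gamma(v)$. So $v$ is a leaf or an isolated vertex of the undecided graph, and the moves are legal. Some minimum cover of any graph omits a given leaf or isolated vertex. The output is therefore always a minimum vertex cover.

To bound the buffer, we expose the graph one question at a time, as in \cite{KrSu}. Let $\mathcal R$ be the record of all questions asked by the searches and of their answers. The searches do not depend on the decisions, so $\mathcal R$ determines all search trees, values and certificates. Given $\mathcal R$, the non-tree pairs are edges independently, each with probability at most $p$. If $u$ returned $1$ and $w$ belongs to a later search, the pair $uw$ received a negative answer. It is then an edge with probability $(\Delta+o(1))/N$ if $u$ is early, and with probability $0$ if $u$ is late.

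Let $q_j$ be the expected number of open vertices after the decisions of search $j$, given $\mathcal R$. A vertex $u$ of value $1$ in search $j$ can become faulty through three kinds of edge.
\begin{itemize}
\item An edge within search $j$. This has probability at most $\ell p$.
\item An edge to a later search, or to a vertex of an earlier search which returned $1$. This has probability at most $\Delta+o(1)$ if $u$ is early, and at most $\tau\Delta+o(1)$ if $u$ is late.
\item An edge to any other open vertex of an earlier search. The open set after search $j-1$ is determined by $\mathcal R$ and by the pairs containing a vertex which returned $1$ before search $j$. It is thus independent of the pairs considered here, and the probability is at most $p\,q_{j-1}$.
\end{itemize}
A faulty $u$ leaves at most two vertices open for each certificate containing it. Let $M_j$ be the value of $M$ in search $j$. Let $Z_j=\ell$ if this search is aborted, and $Z_j=0$ otherwise. With $\epsilon_j=\Delta+o(1)$ for early and $\epsilon_j=\tau\Delta+o(1)$ for late searches, we obtain
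\[
q_j\le(1+pM_j)\,q_{j-1}+\epsilon_jM_j+Z_j .
\]
Iterating,
\begin{equation}\label{eq:gron}
q_{\rm last}\le\exp\Big(p\sum_jM_j\Big)\sum_j(\epsilon_jM_j+Z_j).
\end{equation}

There are at most $N$ searches, and $M_j$ and $Z_j$ are bounded. We combine (\ref{eq:omega}) and (\ref{eq:M}) with the tree approximation and Azuma's inequality. W.h.p., and up to errors $o(N)$, the sum of all $M_j$ is at most $8N$, its early part is at most $8\tau N$, and $\sum_jZ_j\le\omega_\ell N$. Vertices left open stay open until the end, so $b$ exceeds their final number by at most $\ell$. Since also $b\le N$, equation (\ref{eq:gron}) gives
\[
\E b\le e^{8c_0}\left(16\Delta^2/c_0+\omega_\ell\right)N+o(N).
\]
Letting $\ell\to\infty$ and then $c'\uparrow\min(c_0,c_*)$, sufficiently slowly with $N$, proves the claim. \hfill$\Box$

\section{The lower bound beyond $2\ln2$}\label{sec:lower}

We prove Theorem \ref{thm:main}(b). We show that, in a short block of reads, clearly more than half of the vertices must be covered. We then improve the final solution inside this block.

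Put $c=\min(c_0,2)$ and $\delta=\frac12-a(c)>0$, and assume $\E b\le\kappa N$. A small $\varepsilon>0$ and an integer $\ell$ will be fixed at the end. In this section the constants in $O(\cdot)$ are absolute. We write $\zeta$ for error terms which are zero if $c_0\le2$, and at most $\sqrt\kappa$ times a function of $c_0$ otherwise.

\subsection{A block with few uncovered vertices}

If $c_0\le2$, let $t_0=0$. Otherwise let $t_0$ be the first time with $c(t)\le2$. W.h.p.\ all degrees of $G$ are below $\ln N$. Together with Lemma \ref{lem:unif}(iii), this shows that w.h.p.
\[
n:=n(t_0)\ge N/c_0,\qquad |c(t_0)-c|\le N^{-1/3}.
\]
This event is determined at time $t_0$, and we condition on it.

Let $S$ consist of the next $L=\lfloor\varepsilon N/c_0\rfloor\le\varepsilon n$ vertices read, and put $t_1=t_0+L$. Let $I$ and $C$ be the vertices of $S$ which are uncovered and covered, respectively, at time $t_1$. Let $Q_0$ and $Q_1$ be the open sets at times $t_0$ and $t_1$.

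The set $I$ has no neighbour in $H_{t_1}$, so $|I|\le\alpha(H_{t_0})-\alpha(H_{t_1})$. By Lemma \ref{lem:unif}(iii), w.h.p.\ $c(t_1)\le(1-L/n)c+o(1)$. Lemma \ref{lem:unif}(i) and equation (\ref{eq:KS}) then give, w.h.p.,
\begin{equation}\label{eq:I}
|I|\le\frac nc\Big[\Phi(c)-\Phi\big((1-L/n)c\big)\Big]+o(N)
\le\left(\tfrac12-\delta+2\varepsilon\right)L+o(N).
\end{equation}

\subsection{Cutting the block into pieces}

During the block $c(t)\le3$. By Lemma \ref{lem:unif}(ii),
\begin{equation}\label{eq:mom}
\E\sum_{v\in S}(2+d_v)^2=O(L).
\end{equation}
When $v\in S$ is read, call an edge from $v$ to a fresh vertex $w$ a \emph{collision} if $w$ is adjacent to an earlier vertex of $S$. Fresh neighbours are chosen uniformly, so the expected number of collisions is $O(L^2/n)=O(\varepsilon L)$.

The edges inside $S$ which are not collisions form a forest $F$, because each vertex has at most one such edge to an earlier vertex. The degree of $v$ in $F$ is at most $1+d_v$. Choose a set $Y$ of at most $L/\ell$ vertices whose removal splits $F$ into components of at most $\ell$ vertices, called \emph{pieces}. To find $Y$, repeatedly cut at a lowest vertex whose remaining subtree has more than $\ell$ vertices.

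Call $v\in C$ \emph{bad} if one of the following holds:
\begin{enumerate}
\item $v$ lies in $Y$ or has an $F$-neighbour in $Y$;
\item $d_v>\ell$;
\item $v$ is an end of a collision, or shares a neighbour in $H_{t_1}$ with another vertex of $S$;
\item $v$ is within distance two of $Q_0$ in $G$.
\end{enumerate}
The first kind number at most $\sum_{v\in Y}(2+d_v)$. By (\ref{eq:mom}) and the Cauchy--Schwarz inequality, this has mean $O(L/\sqrt\ell)$. The second kind have mean number $O(L/\ell)$. The third kind number at most three times the collisions. For the fourth kind, the size of a ball of radius two in $G$ has a second moment bounded in terms of $c_0$. By Cauchy--Schwarz, on average at most $\zeta N$ vertices lie within distance two of $Q_0$. Altogether,
\begin{equation}\label{eq:bad}
\E\,\#\{\mbox{bad vertices}\}\le O(\varepsilon+\ell^{-1/2})L+\zeta N .
\end{equation}

For a piece $P$, let $C_P$ be the set of vertices of $P\cap C$ which are not bad, and put $g_P=|C_P|-|P\setminus C|$. These objects are determined by $\mathcal F_{t_1}$. We have
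\[
\sum_Pg_P\ge L-2|I|-2|Q_1|-\#\{\mbox{bad vertices}\}.
\]
By (\ref{eq:I}) and (\ref{eq:bad}),
\begin{equation}\label{eq:g}
\E\sum_Pg_P\ge\left[2\delta-O(\varepsilon+\ell^{-1/2})\right]L-(2\kappa+\zeta+o(1))N .
\end{equation}

Let $U$ be the set of vertices of $H_{t_1}$ with no neighbour in $Q_1$. Every neighbour $w$ of a vertex of $C_P$ is of one of three types:
\begin{itemize}
\item If $w$ was read by time $t_0$, it is not in $Q_0$. It had a fresh neighbour at that time, so it is covered.
\item If $w\in S$, then $w\in P$, by conditions 1 and 3.
\item If $w$ is fresh at time $t_1$, then $w\in U$, by conditions 3 and 4.
\end{itemize}
By condition 2, the set $C_P$ has at most $\ell^2$ neighbours of the last type.

\subsection{Improving the final solution}

Let $J^*$ be a uniformly random maximum independent set of the graph induced on the vertices undecided at time $t_1$. Let $J$ be the union of $J^*$ with all vertices uncovered by that time. Then $J$ is independent. Whatever the algorithm does later, $N-X\le|J|$.

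Given $\mathcal F_{t_1}$, the law of the undecided graph is invariant under permutations of $U$. This follows from Lemma \ref{lem:unif}(i), since no edge joins $U$ to $Q_1$. Given also its size, $U\setminus J^*$ is therefore a uniform subset of $U$.

Let $\mathcal E$ be the event $|U\setminus J^*|\ge n/5$. By (\ref{eq:KS}), w.h.p.\ $|U\cap J^*|\le\alpha(H_{t_0})\le0.7n$. Moreover, $n-|U|$ is at most $\sum_{v\in S}(1+d_v)$ plus the number of neighbours of $Q_0$. Markov's inequality, applied to the event $n-|U|>n/10$, gives
\begin{equation}\label{eq:E}
\Prob(\mathcal E\mbox{ fails})\le O(\varepsilon)+\zeta+o(1).
\end{equation}

Call a piece $P$ \emph{free} if no neighbour of $C_P$ in $U$ belongs to $J^*$. Given $\mathcal F_{t_1}$ and $\mathcal E$, each piece is free with probability at least $6^{-\ell^2}$, for large $N$.

For a free piece with $g_P>0$, consider the set $V_P=C_P\cup(J\cap P)$. Each edge inside $V_P$ has an end in $C_P$ and so is not a collision. Hence $V_P$ induces a forest. Since $J\cap P\subset P\setminus C$, the larger colour class of this forest has at least
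\[
\tfrac12\left(|C_P|+|J\cap P|\right)\ge|J\cap P|+\tfrac12g_P
\]
vertices. Replace $J\cap P$ by this class, for all such pieces simultaneously. By the list of neighbour types, every edge within the union of $J$ and these sets $C_P$ lies inside a single $V_P$. The resulting set is therefore independent.

The positive $g_P$ sum to at most $L$. Using (\ref{eq:g}) and (\ref{eq:E}), we conclude
\begin{eqnarray}
\E[\alpha(G)-(N-X)]&\ge&\tfrac12\,6^{-\ell^2}\Big(\E\sum_Pg_P-L\,\Prob(\mathcal E\mbox{ fails})\Big)\nonumber\\
&\ge&\tfrac12\,6^{-\ell^2}\Big(\left[2\delta-O(\varepsilon+\ell^{-1/2})\right]L-(2\kappa+\zeta+o(1))N\Big).\label{eq:final}
\end{eqnarray}
Take $\varepsilon=\eta\delta$ and $\ell=\lceil\varepsilon^{-2}\rceil$, with an absolute constant $\eta$ so small that the square bracket is at least $\delta$. Then $\delta L=(\eta\delta^2/c_0+o(1))N$, and (\ref{eq:final}) exceeds a positive multiple of $N$ once $\kappa$ is small.

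For $c_0\le2$ we have $\zeta=0$, so $\kappa=\eta\delta^2/8$ suffices. On this range, $\delta$ is at least a constant multiple of $c_0-c_*$. Finally, $\alpha(G)-(N-X)$ is never negative, so removing the conditioning at time $t_0$ costs only a factor $1-o(1)$. \hfill$\Box$

\section{Large average degrees}\label{sec:large}

We prove Theorem \ref{thm:rho}(c). Put $s=\sqrt{c\ln c}$ and fix $0<\varepsilon<1$. In this section $o(\cdot)$ refers to $c\to\infty$, uniformly over all rules. For fixed $z>0$, the Chernoff bound and Stirling's formula give
\begin{equation}\label{eq:tail}
c^{-z^2/2-o(1)}\le\Prob(D\le c-zs)\le c^{-z^2/2}.
\end{equation}
Taking $\theta=c-(1-\varepsilon)s$ in (\ref{eq:star}), we find $1/\rho(c)\le c-(1-\varepsilon)s+o(s)$.

For the converse, fix a rule. Let $I$ be a largest independent set of interior vertices, and put $i=\E|I|$. We may assume $\E|T|\le ci$. Let $R\subset T$ consist of the root and of the vertices whose parent is not in $I$. Then $I\subset R$ and
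\begin{equation}\label{eq:count}
|T|=|R|+\sum_{v\in I}D_v .
\end{equation}
By (\ref{eq:wald}) and (\ref{eq:tail}), on average at most $c^{-7/2}i$ read vertices have $D_v\le c-3s$. With (\ref{eq:count}) this gives $\E|R|\le4si$.

Call $v$ \emph{low} if $D_v\le c-(1+\varepsilon)s$. Given the past, each newly read vertex is low with probability $q\le c^{-1/2-\varepsilon}$. Put $\lambda=\lceil c^{(1+\varepsilon)/2}\rceil$ and $r=\lceil2/\varepsilon\rceil$. Split the read children of each vertex, in the order of reading, into groups of $\lambda$, the last of which may be incomplete. Every low vertex of $I$ falls under one of three cases.
\begin{itemize}
\item It is the root or lies in a first group. At most $|R|+\lambda|I|$ read vertices have this property, which is known before they are read. On average at most $q(4s+\lambda)i=o(i)$ of them are low.
\item It lies in a later group containing at most $r$ low vertices. Its parent is not in $I$, so all read children of this parent lie in $R$. A vertex with $j$ read children has at most $j/\lambda$ later groups. This case thus contributes at most $r|R|/\lambda$ vertices, which has mean $o(i)$.
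\item It lies in a group containing more than $r$ low vertices. Given that a group is begun, its number of low vertices is dominated by a binomial variable $Z$ with parameters $\lambda$ and $q$. We have $\E[Z;Z>r]\le(\lambda q)^{r+1}$. There are at most $|T|$ groups, so the mean contribution is at most $ci(\lambda q)^{r+1}=o(i)$.
\end{itemize}
Hence $I$ contains on average $o(i)$ low vertices. Equation (\ref{eq:count}) now gives
\[
\E|T|\ge\big(c-(1+\varepsilon)s\big)\,i-3s\cdot o(i)-c^{-5/2}i ,
\]
so $1/\rho(c)\ge c-(1+\varepsilon)s-o(s)$. As $\varepsilon$ is arbitrary, the asymptotics of $\rho$ follow.

In particular, $\rho(c)-1/(1+c)=(1+o(1))c^{-3/2}\sqrt{\ln c}$. This difference is non-negative for all $c$, so
\[
K=\int_0^\infty\left(\rho(c)-\frac1{1+c}\right)dc
\]
is positive and finite. The part of the integral beyond $c_0$ is $(2+o(1))\sqrt{\ln c_0/c_0}$, which gives (\ref{eq:asym}). \hfill$\Box$

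To this precision in $\rho$, no environment is better than a single vertex with a degree threshold.

\section{Matchings}\label{sec:match}

We prove Theorem \ref{thm:match}. Stop a plain algorithm when $n=\lfloor c_*N/c_0\rfloor$ fresh vertices remain, and let $H$ be the graph they induce. The vertices of a maximum independent set of $H$ can be matched only to other vertices of $H$ or to open vertices. At least $2\alpha(H)-n-b$ of them therefore stay unmatched. By (\ref{eq:KS}), the mean of this bound is
\[
\frac{2\Phi(c_*)-c_*}{c_0}\,N+o(N)=\frac{(\ln2)^2}{c_0}\,N+o(N).
\]

Conversely, run probe repeatedly from fresh vertices, using all edges and aborting after $\ell$ reads. After each search, accept the matching (\ref{eq:pair}). One vertex is lost if the search has odd size, and none otherwise. The loss per read is
\[
u_\ell(c)=\Prob(|T_\ell|\mbox{ is odd})/\E|T_\ell| ,
\]
which is continuous in $c$. As in section \ref{sec:size}, the unmatched fraction tends to $c_0^{-1}\int_0^{c_0}u_\ell(c)\,dc$.

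A completed search has odd size exactly when its root returns $1$. By Lemma \ref{lem:size}, as $\ell\to\infty$, $u_\ell(c)$ tends to $2a(c)-1$ for $c<c_*$ and to $0$ for $c\ge c_*$. By dominated convergence, the integral tends to $2\Phi(c_*)-c_*=(\ln2)^2$. \hfill$\Box$

For comparison, repeatedly matching a random vertex to a random neighbour leaves the fraction $\ln(2-e^{-c_0})/c_0$ unmatched \cite{DFP}. At large degrees, the best use of a small buffer thus replaces $\ln2$ by $(\ln2)^2$.

\section{Summary and outlook}\label{sec:concl}

We have studied reduction algorithms on random graphs which learn degrees only by reading and postpone only $o(N)$ decisions. A depth-first choice of environments produces minimum vertex covers up to $c_0=2\ln2$. Beyond this value, no choice of environments or of linear selection weights avoids an extensive excess. Between $2\ln2$ and $e$, leaf removal still solves the problem, but every asymptotically optimal algorithm in our model must keep a positive fraction of the graph open. For plain algorithms at large degree, the total gain over Gazmuri's algorithm is of order $N/c_0$.

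Several questions remain open:
\begin{itemize}
\item The constant $\gamma$ obtained from (\ref{eq:final}) is extremely small. We have not determined the true order of the excess just above $c_*$.
\item For $c>c_*$ we have no closed form for $\rho(c)$, and hence none for $K$.
\item Theorems \ref{thm:rho} and \ref{thm:match} are proved for plain algorithms only. With sampled reads the average degree is no longer a function of the number of reads, and the optimization involves two state variables.
\item The threshold comes from comparing the marginal value of a vertex with the smallest value per vertex that a tree can have. The same comparison can be made for other degree distributions and for weighted covers, where it may again locate the limit of small-buffer algorithms.
\end{itemize}

\end{document}
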